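\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\nul}{\operatorname{null}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}

\begin{document}
\title{\bf A short convergence proof for a parameterized block LU iteration for double saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill

\noindent{\bf Abstract.}
Aslani, Najafi Kalyani and Salkuyeh introduced a block LU iteration with parameters $\alpha,\beta>0$ for double saddle point systems with a symmetric positive definite leading block and full row rank coupling blocks. They proved that it converges for $\alpha>\frac12$. We prove this theorem with two matrix--vector products and no eigenvalue analysis. The proof gives the error exactly: from the second iterate on, each step multiplies it by $1-\frac1\alpha$. The eigenpairs and an annihilating polynomial of the preconditioned matrix follow at once. We also show by examples that their two theorems on inexact preconditioners fail as stated. We give short proofs of corrected versions, the first for $\alpha\beta>1$ and the second for nonreal eigenvalues.

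\medskip
\noindent{\it Keywords:} double saddle point, stationary iteration, convergence, preconditioning, GMRES.

\noindent\hrulefill

\section{Introduction}

Finite element discretizations of Maxwell's equations, least squares problems and quadratic programs lead (see the references in \cite{ASB}) to linear systems
\begin{equation}\label{sys}
\cK\mathbf{x}=\mathbf{b},\qquad
\cK=\begin{pmatrix}A&B^\top&0\\-B&0&-C^\top\\0&C&0\end{pmatrix}.
\end{equation}
We assume throughout that $A\in\mathbb{R}^{n\times n}$ is symmetric positive definite (SPD) and that $B\in\mathbb{R}^{m\times n}$ and $C\in\mathbb{R}^{l\times m}$ have full row rank. The Schur complements $S=BA^{-1}B^\top$ and $Q=CS^{-1}C^\top$ are then SPD.

Many preconditioners are available for \eqref{sys}. Huang and Ma \cite{HM} analyzed a block diagonal one, Cao \cite{Cao} used shift-splitting, and Balani Bakrani et al.\ \cite{BBMH} studied block triangular ones. Aslani, Salkuyeh and Beik \cite{ASB} proposed a preconditioner that differs from $\cK$ only in the middle block row. Recently, Aslani, Najafi Kalyani and Salkuyeh \cite{AKS} introduced
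\begin{equation}\label{LU}
\cP=\begin{pmatrix}I&0&0\\-\frac1\beta BA^{-1}&I&0\\0&\frac1\alpha CS^{-1}&I\end{pmatrix}
\begin{pmatrix}A&B^\top&0\\0&\alpha S&-C^\top\\0&0&\frac1\alpha Q\end{pmatrix},
\qquad \alpha,\beta>0.
\end{equation}
Their main result is that the stationary iteration induced by $\cP$ converges whenever $\alpha>\frac12$ \cite[Theorem 1]{AKS}. It is accompanied by a list of the eigenpairs of $\cP^{-1}\cK$ \cite[Theorem 2]{AKS}.

The only earlier proof that we know is the one in \cite{AKS}, which follows the pattern of \cite[Theorem 2]{ASB}. It takes a complex eigenvector of the iteration matrix and shows that its middle block is nonzero. It then computes the eigenvalue from a positive definite Hermitian form and applies the spectral radius criterion. A second argument of this kind gives the eigenpairs of $\cP^{-1}\cK$. A third computation, starting from an explicit formula for $\cP^{-1}$, treats its polynomial equation.

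In this paper, one identity, Eq.~\eqref{key} below, replaces all three arguments. It is checked by two matrix--vector products and needs no eigenvectors, inner products or spectral radius. Our starting point is familiar from constraint preconditioning \cite{KGW,dSL}: equations that the preconditioner keeps unchanged hold exactly after one step. The resulting relations \eqref{con} also appear, for eigenvectors, in \cite{AKS,ASB}. What we add is that these relations alone determine the next step of the iteration.

Section~\ref{s2} proves the convergence theorem under its original hypotheses, and Section~\ref{s3} deduces the spectral results. The remaining two theorems of \cite{AKS} concern inexact preconditioners and cannot be proved as stated. Section~\ref{s4} proves corrected versions, and Section~\ref{s5} gives the counterexamples. Section~\ref{s6} concludes. Our theorems are numbered as in \cite{AKS}.

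We write $(x;y;z)$ for the column vector with blocks $x,y,z$, and $x^*$ for the conjugate transpose of $x$.

\section{The iterative method and its convergence}\label{s2}

Multiplying out \eqref{LU} gives the splitting $\cK=\cP-\cR$, where
\[
\cP=\begin{pmatrix}A&B^\top&0\\-\frac1\beta B&(\alpha-\frac1\beta)S&-C^\top\\0&C&0\end{pmatrix},\qquad
\cR=\begin{pmatrix}0&0&0\\(1-\frac1\beta)B&(\alpha-\frac1\beta)S&0\\0&0&0\end{pmatrix}.
\]
Both factors in \eqref{LU} are nonsingular. Hence $\cP$ is nonsingular, and so is $\cK$, which is the case $\alpha=\beta=1$. With $\cG=\cP^{-1}\cR$, the iteration is
\begin{equation}\label{it}
\mathbf{x}^{(k+1)}=\cG\mathbf{x}^{(k)}+\cP^{-1}\mathbf{b},\qquad k=0,1,2,\dots,
\end{equation}
and its errors $\mathbf{e}^{(k)}=\mathbf{x}^{(k)}-\cK^{-1}\mathbf{b}$ satisfy $\mathbf{e}^{(k+1)}=\cG\mathbf{e}^{(k)}$.

\begin{theorem}\label{t1}
Let $A$ be SPD, let $B$ and $C$ have full row rank, and let $\alpha,\beta>0$. For any initial guess, write $\mathbf{e}^{(1)}=(x;y;z)$. Then
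\begin{equation}\label{err}
\mathbf{e}^{(k+1)}=\Bigl(1-\frac1\alpha\Bigr)^{k}(x;y;0),\qquad k\ge1.
\end{equation}
In particular, if $\alpha>\frac12$, then \eqref{it} converges to the solution of \eqref{sys} from every initial guess.
\end{theorem}

\begin{proof}
The first and third block rows of $\cP\mathbf{e}^{(1)}=\cR\mathbf{e}^{(0)}$ read
\begin{equation}\label{con}
Ax+B^\top y=0,\qquad Cy=0.
\end{equation}
Hence $Bx=-Sy$, and therefore
\[
\cR(x;y;z)=(\alpha-1)\,(0;Sy;0),\qquad \cP(x;y;0)=\alpha\,(0;Sy;0).
\]
Comparing the two gives
\begin{equation}\label{key}
\cG(x;y;z)=\Bigl(1-\frac1\alpha\Bigr)(x;y;0).
\end{equation}
This holds whatever $z$ is, so applying it repeatedly gives \eqref{err}. Finally, $|1-\frac1\alpha|<1$ when $\alpha>\frac12$.
\end{proof}

\begin{remark}\label{r1}
The proof shows that every vector in the range of $\cG$, real or complex, satisfies \eqref{con}, and that \eqref{con} implies \eqref{key}. This also settles what happens for $\alpha\le\frac12$. If $m>l$, take $\mathbf{e}^{(0)}=(-A^{-1}B^\top y;y;0)$ with $0\ne y\in\nul(C)$. Then $\mathbf{e}^{(k)}=(1-\frac1\alpha)^k\mathbf{e}^{(0)}$, so the condition $\alpha>\frac12$ is necessary. If $m=l$, then \eqref{con} forces $y=0$ and $x=0$, so $\mathbf{e}^{(2)}=0$ for all $\alpha,\beta>0$.
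\end{remark}

\section{Spectrum of the preconditioned matrix}\label{s3}

Since $\cP^{-1}\cK=I-\cG$, the spectral results can be read off from \eqref{key}.

\begin{theorem}\label{t2}
Under the hypotheses of Theorem~\ref{t1}, the eigenpairs $(\lambda,\mathbf{v})$ of $\cP^{-1}\cK$, with $\mathbf{v}=(v_1;v_2;v_3)\ne0$, are exactly the following.

\noindent Case I: $\lambda=1$ and $(\alpha\beta-1)Sv_2=(1-\beta)Bv_1$.

\noindent Case II: $\lambda=\frac1\alpha\ne1$ and $\mathbf{v}=(-A^{-1}B^\top v_2;v_2;0)$ with $0\ne v_2\in\nul(C)$.
\end{theorem}

\begin{proof}
The eigenvalue equation is $\cG\mathbf{v}=(1-\lambda)\mathbf{v}$. For $\lambda=1$ it says $\cR\mathbf{v}=0$, which is Case~I. For $\lambda\ne1$ it puts $\mathbf{v}$ in the range of $\cG$. So $\mathbf{v}$ satisfies \eqref{con}, and \eqref{key} gives
\[
(1-\lambda)(v_1;v_2;v_3)=\Bigl(1-\frac1\alpha\Bigr)(v_1;v_2;0).
\]
Thus $v_3=0$ and $\lambda=\frac1\alpha$, which together with \eqref{con} is Case~II. Conversely, the vectors of Case~II are eigenvectors by \eqref{key}.
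\end{proof}

The equation in Case~I contains the four subcases listed in \cite[Theorem 2]{AKS}:
\begin{itemize}
\item for $\beta=1\ne\alpha$ it says $v_2=0$;
\item for $\alpha=\beta=1$ it imposes no condition;
\item for $\alpha\beta=1\ne\beta$ it says $v_1\in\nul(B)$;
\item for $\alpha\beta\ne1$ it says $v_2=\frac{1-\beta}{\alpha\beta-1}S^{-1}Bv_1$.
\end{itemize}
Case~II sharpens the statement in \cite{AKS}, which omits the conditions $Cv_2=0$ and $v_3=0$.

\begin{proposition}\label{p1}
Under the hypotheses of Theorem~\ref{t1}, the polynomial $(\lambda-1)^2(\lambda-\frac1\alpha)$ annihilates $\cP^{-1}\cK$. If $\alpha=1$ or $m=l$, the minimal polynomial is $(\lambda-1)^2$, except that $\cP^{-1}\cK=I$ when $\alpha=\beta=1$.
\end{proposition}

\begin{proof}
By \eqref{err}, $\cG^3=(1-\frac1\alpha)\cG^2$, which is the first claim. If $\alpha=1$ or $m=l$, then $\cG^2=0$ by \eqref{err} and Remark~\ref{r1}. Finally, $\cR=0$ only for $\alpha=\beta=1$.
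\end{proof}

Step $k$ of unrestarted GMRES minimizes the residual over all polynomials of degree at most $k$ that take the value $1$ at $0$ \cite{Saad}. In exact arithmetic, GMRES preconditioned by $\cP$ therefore stops within three steps, and within two if $\alpha=1$ or $m=l$.

\section{Inexact block preconditioners}\label{s4}

Replacing $A,S,Q$ in \eqref{LU} by SPD matrices $\hat A,\hat S,\hat Q$ gives the nonsingular matrix
\[
\hat{\cP}=\begin{pmatrix}\hat A&B^\top&0\\-\frac1\beta B&\frac1\beta M&-C^\top\\0&C&-\frac1\beta N\end{pmatrix},\qquad
\begin{aligned}
M&=\alpha\beta\hat S-B\hat A^{-1}B^\top,\\
N&=\tfrac\beta\alpha\,(C\hat S^{-1}C^\top-\hat Q).
\end{aligned}
\]
Let $\gamma_{\min}$ and $\gamma_{\max}$ be the extreme eigenvalues of $\hat A^{-1}A$. An eigenpair $(\lambda,(x;y;z))$ of $\hat{\cP}^{-1}\cK$ has $\lambda\ne0$ and satisfies
\begin{equation}\label{eig}
\begin{aligned}
Ax-\lambda\hat Ax&=(\lambda-1)B^\top y,\\
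(\lambda-\beta)Bx+\beta(\lambda-1)C^\top z&=\lambda My,\\
\beta(\lambda-1)Cy&=\lambda Nz.
\end{aligned}
\end{equation}
Suppose $\lambda\ne1$. Then $x\ne0$, since otherwise the first two equations give $y=0$ and $z=0$. Normalize the eigenvector by $x^*\hat Ax=1$, and put
\[
\gamma=x^*Ax\in[\gamma_{\min},\gamma_{\max}],\qquad w=x^*B^\top y,\qquad p=y^*My,\qquad r=z^*Nz.
\]
As in \cite{AKS,BBMH}, we multiply the equations \eqref{eig} by $x^*$, $y^*$ and $z^*$, respectively:
\begin{align}
\gamma-\lambda&=(\lambda-1)w,\label{a}\\
(\lambda-\beta)\bar w+\beta(\lambda-1)\overline{z^*Cy}&=\lambda p,\label{b}\\
\beta(\lambda-1)z^*Cy&=\lambda r.\label{c}
\end{align}

We first approximate only $A$. In \cite[Theorem 3]{AKS}, real and nonreal eigenvalues are treated by separate computations. Here one real quadratic handles both.

\begin{theorem}\label{t3}
Let $\hat A$ be SPD, $\hat S=B\hat A^{-1}B^\top$, $\hat Q=C\hat S^{-1}C^\top$ and $\alpha\beta>1$. Put
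\[
U=\frac1\alpha\Bigl(1+\frac1\beta+\Bigl(\alpha-\frac1\beta\Bigr)\gamma_{\max}\Bigr).
\]
Every real eigenvalue $\lambda\ne1$ of $\hat{\cP}^{-1}\cK$ satisfies $0<\lambda\le\max\{U,\gamma_{\max}\}$. Every nonreal eigenvalue satisfies $|\lambda-1|^2\le1-\gamma_{\min}<1$.
\end{theorem}

\begin{proof}
Let $\lambda\ne1$. Here $N=0$, so $Cy=0$ by \eqref{eig}, and $p=(\alpha\beta-1)\,y^*B\hat A^{-1}B^\top y$. Put $t=|w|^2/p$ if $y\ne0$, and $t=0$ if $y=0$. By the Cauchy--Schwarz inequality, $0\le t\le1/(\alpha\beta-1)$. Multiplying \eqref{b} by $w$ gives $\lambda w=t(\lambda-\beta)$. By \eqref{a}, $\lambda$ is therefore a root of
\[
q(s)=s(s-\gamma)+t(s-1)(s-\beta).
\]
If $\lambda$ is nonreal, then $(1+t)|\lambda-1|^2=q(1)=1-\gamma$, which gives the second claim.

If $\lambda$ is real, both roots are nonnegative, because $q(s)>0$ for $s<0$. Hence $\lambda$ is positive and at most the sum of the roots, $(\gamma+t(1+\beta))/(1+t)$. This sum is monotone in $t$. It equals $\gamma$ at $t=0$ and is at most $U$ at $t=1/(\alpha\beta-1)$.
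\end{proof}

The nonreal bound has the same form as one obtained for a block triangular preconditioner in \cite[Theorem 5]{BBMH}. It implies the bound $|\lambda-1|<1$ of \cite[Theorem 3]{AKS}. That theorem also places all real eigenvalues in $[\mu,U]$ for some $\mu>0$. Since
\[
U-\gamma_{\max}=\frac{1+\beta-\gamma_{\max}}{\alpha\beta},
\]
Theorem~\ref{t3} proves this when $1\le\gamma_{\max}\le1+\beta$. Example~\ref{e1} shows that it can fail on either side of this range.

We now allow all three approximations. The next proof is the elimination used for \cite[Theorem 4]{AKS}, arranged so that a single imaginary part suffices.

\begin{theorem}\label{t4}
Let $\hat A,\hat S,\hat Q$ be SPD. Let $\lambda$ be a nonreal eigenvalue of $\hat{\cP}^{-1}\cK$, with its eigenvector normalized as above. Then
\begin{equation}\label{id}
\gamma|\lambda-\beta|^2+\bigl(|\lambda|^2+\beta|\lambda-1|^2-\beta\bigr)p=(\beta-1)|\lambda|^2r.
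\end{equation}
Suppose also that $M$ is SPD and $(\beta-1)r\le0$; the latter holds if $\beta=1$ or $Cy=0$. Then
\begin{equation}\label{bd}
|\lambda-1|^2\le1-\frac1\beta\Bigl(|\lambda|^2+\frac{\gamma_{\min}|\lambda-\beta|^2}{p}\Bigr)<1.
\end{equation}
\end{theorem}

\begin{proof}
Multiply \eqref{b} by $\bar\lambda-1$ and insert the conjugates of \eqref{a} and \eqref{c}:
\[
(\lambda-\beta)(\gamma-\bar\lambda)+\bar\lambda(\lambda-1)r=\lambda(\bar\lambda-1)p.
\]
Multiply this by $\lambda(\bar\lambda-\beta)$, take imaginary parts and divide by $\IM\lambda$. Since $\gamma$, $p$ and $r$ are real, we obtain
\[
\gamma|\lambda-\beta|^2+(1-\beta)|\lambda|^2r=\bigl(2\beta\RE\lambda-(1+\beta)|\lambda|^2\bigr)p,
\]
which is \eqref{id}. Next, $y\ne0$, since otherwise $\lambda=\gamma$ would be real by \eqref{a}. So $p>0$ when $M$ is SPD, and dividing \eqref{id} by $\beta p$ gives \eqref{bd}. Finally, $Cy=0$ implies $r=0$ by \eqref{c}.
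\end{proof}

\section{Counterexamples for the inexact bounds}\label{s5}

The following examples show that Theorems 3 and 4 of \cite{AKS} need correction. In each of them $\hat A,\hat S,\hat Q$ are identity matrices, so the diagonal scaling used in \cite{AKS} has no effect.

\begin{example}\label{e1}
Let $B=(1\ \ 0)$, $C=1$ and $\beta=1$. For $A=4I_2$ and $\alpha=2$, the vector $((0;1);0;0)$ has eigenvalue $4$, whereas $U=3$. For $A=\frac12I_2$ and $\alpha=4$, the vector $(0;0;1)$ has eigenvalue $1$, whereas $U=\frac78$.
\end{example}

\begin{example}\label{e2}
For $Cy=0$, the bound in \cite[Theorem 4]{AKS} is \eqref{bd} with $p$ replaced by $p/\beta$. For nonreal $\lambda$, SPD $M$ and $\beta\le1$, it follows from \eqref{bd}. For $\beta>1$ it can fail. Let $A=\frac13I_2$, $B=I_2$, $C=(0\ \ 1)$ and $\alpha=\beta=2$. Then \eqref{eig} holds with
\[
\lambda=\tfrac{1+i}2,\qquad y=(1;0),\qquad x=-\tfrac{3+6i}5\,y,\qquad z=0.
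\]
After normalization, $p=\frac53$. Both sides of the first inequality in \eqref{bd} equal $\frac12$, whereas the bound in \cite{AKS} is $\frac14$.
\end{example}

\begin{example}\label{e3}
For $Cy\ne0$, the bound in \cite[Theorem 4]{AKS} reads, in our notation,
\[
|\lambda-1|^2\le1-\frac{\gamma_{\min}|\lambda-\beta|^2+|\lambda|^2p+(|\lambda|^2-2\beta\RE\lambda)\,r}{\beta^2(p+r)}.
\]
Let $A=B=1$, $C=1/\sqrt2$ and $\alpha=\beta=2$. Then \eqref{eig} holds with
\[
\lambda=\tfrac{5+i\sqrt7}8,\qquad x=-1,\qquad y=1,\qquad z=2\sqrt2\,(1-\lambda)/\lambda.
\]
Here $|\lambda|^2=\frac12$, $|\lambda-\beta|^2=2$, $p=3$ and $r=-2$. The claimed bound becomes $\frac14\le-\frac78$, while both sides of \eqref{id} equal $-1$.
\end{example}

\section{Conclusions}\label{s6}

After one step of the exact iteration, the error satisfies the first and third homogeneous block equations. Each further step deletes its last block and multiplies the rest by $1-\frac1\alpha$. This one fact gives the convergence theorem of \cite{AKS}, the eigenpairs of the preconditioned matrix and the finite termination of GMRES. For inexact preconditioners, Theorems~\ref{t3} and~\ref{t4} replace the corresponding statements of \cite{AKS}. We have not bounded the real eigenvalues when all three blocks are approximated.

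\begin{thebibliography}{9}
\bibitem{AKS} H. Aslani, M. Najafi Kalyani and D. K. Salkuyeh, A parameterized block LU preconditioning for double saddle point problems, arXiv:2609.12615 (2026).

\bibitem{ASB} H. Aslani, D. K. Salkuyeh and F. P. A. Beik, On the preconditioning of three-by-three block saddle point problems, arXiv:2003.10522 (2020).

\bibitem{BBMH} F. Balani Bakrani, L. Bergamaschi, \'A. Mart\'inez and M. Hajarian, Some preconditioning techniques for a class of double saddle point problems, Numer. Linear Algebra Appl. (2024), e2551; arXiv:2307.00525.

\bibitem{Cao} Y. Cao, Shift-splitting preconditioners for a class of block three-by-three saddle point problems, Appl. Math. Lett. 96 (2019) 40--46.

\bibitem{dSL} E. de Sturler and J. Liesen, Block-diagonal and constraint preconditioners for nonsymmetric indefinite linear systems. Part I: Theory, SIAM J. Sci. Comput. 26 (2005) 1598--1619.

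\bibitem{HM} N. Huang and C.-F. Ma, Spectral analysis of the preconditioned system for the $3\times3$ block saddle point problem, Numer. Algorithms 81 (2019) 421--444.

\bibitem{KGW} C. Keller, N. I. M. Gould and A. J. Wathen, Constraint preconditioning for indefinite linear systems, SIAM J. Matrix Anal. Appl. 21 (2000) 1300--1317.

\bibitem{Saad} Y. Saad, Iterative Methods for Sparse Linear Systems, 2nd ed., SIAM, Philadelphia, 2003.
\end{thebibliography}
\end{document}
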